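# A MICHELL THEORY FOR COMPLIANT FRAME MECHANISMS AND ITS APPLICATION TO THE FORCE INVERTER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compliant mechanism design is a nonconvex problem, and the algorithms commonly applied to it guarantee at most a stationary point. We show that, for linearly elastic frames whose members may cross and have stiffness proportional to their size, optimization over all topologies has an exact convex description that extends Michell's optimality criterion. For a fixed number of ports and a finite ground structure whose nodes may be duplicated, any Lipschitz function of the port stiffness matrix can then be minimized globally, within an additive error ε. The work is polynomial in the size and conditioning of the ground structure and in 1/ε. For planar frames in an infinite strip, with ports sliding along the strip and no volume limit, we find the closure of the set of responses in closed form. This gives the supremum of the efficiency of a force inverter. The same bound is asymptotically sharp for plane elastic bodies with bounded boundary curvature and a small minimum thickness.

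**Mathematical subject classification:** Primary: 74P05; Secondary: 90C25, 90C26.

**Key words:** Topology optimization – Compliant mechanisms – Michell structures – Global optimization.

## 1. Introduction

Topology optimization looks for the best distribution of a limited amount of material in a design domain. When the goal is a stiff truss, there is a way to tell whether a design is the best one. Michell [11] showed that a single virtual displacement field bounds the performance of all trusses at once, and on a ground structure the problem becomes a linear program [7].

A compliant mechanism must be stiff under one load and flexible along another motion. The usual formulations, such as those of Nishiwaki et al. [13] and Sigmund [15], combine these two aims in one objective function. Objectives of this kind can be nonconvex even when the stiffness is linear in the design variables [9].

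Gomes and Senne [8] gave a globally convergent sequential linear programming method and applied it to the formulation of [13]. In their gripper example, this method and the method of moving asymptotes end with objective values that differ by factors of up to 15. Stationarity does not say how far either design is from the optimum. They also observe that one-node hinges survive some filters. The tendency of optimized mechanisms to imitate hinged linkages is well known [19], and it raises a second question: how much performance must be given up when thin parts are forbidden?

Earlier theory does not answer these questions. Saxena and Ananthasuresh [14] derived necessary optimality conditions for mechanisms, and Tyburec et al. [18] certify global optimality for frames of minimum compliance. Camar-Eddine and Seppecher [5], Milton et al. [12] and Bogdan [4] describe the responses of elastic structures and composites, but their constructions use arbitrarily fine features.

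In this paper, we obtain the following results in linear elasticity.

* For frames whose members may cross and have stiffness proportional to their size, the closure of the set of port stiffness matrices with a given volume limit is described exactly by convex problems (Theorem 3.3). Michell's virtual displacement is replaced by a map that depends on the position of a joint *and on its motion*.
* On a finite ground structure whose nodes may be duplicated, and for a fixed number of ports, Lipschitz objectives can be minimized globally within ε, with work polynomial in the size, the conditioning and $1/\varepsilon$ (Theorem 4.2). The competing designs may have any number of nodes and arbitrarily large internal motions.
* For planar beams of width $w$ in an infinite strip of height $2h$, with no volume limit, this closure is found explicitly for any number of ports sliding along the strip (Theorem 5.3). For a force inverter,
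$$\sup \frac{K_{12}}{\sqrt{K_{11}K_{22}}}=\frac{6h^2}{6h^2+w^2}.$$
* For single-layer elastic bodies in the strip, with thickness at least $w$ and boundary curvature at most $1/R$, the gap between this supremum and 1 is again asymptotic to $w^2/(6h^2)$, as $w\to0$ and then $R\to0$ (Theorem 5.8).

Some of our tools come from other areas. Our certificates generalize the contractions of Beurling and Deny [3] for electrical networks. Labelling auxiliary variables by their own values, so that a search over networks becomes convex, was done for combinatorial gadgets by Trevisan et al. [17]. A duality between network reduction and Lipschitz extension appears in [10].

Section 2 states the problem. The convex description is proved in Section 3, and the algorithm is given in Section 4. Section 5 deals with the strip and the force inverter, and Section 6 lists what remains open.

## 2. Problem formulation

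We record the displacement and rotation of a joint as an infinitesimal rigid motion $a\in T$, where $T=\mathbb R^3$ in the plane and $T=\mathbb R^6$ in space.

A *ground structure* consists of a set $X$ of sites and a nonempty set of elements, both possibly infinite. An element $e$ joins two distinct sites. It has a volume $v_e>0$ and a positive definite quadratic form $k_e$ on $T$. When its ends move by $a$ and $b$, twice its strain energy is $k_e(a-b)$. Beams have this form, as do flexures of any shape with two rigid ends. We always assume the following.

**Hypothesis H1.** The graph formed by the sites and the elements is connected.

We fix a finite nonempty list of distinct sites $x^j$ and linear maps $P_j:\mathbb R^n\to T$. The vector $u\in\mathbb R^n$ contains the port displacements, and the *terminal* at $x^j$ moves by $P_ju$. A support has $P_j=0$, and a guided port has a map of rank one.

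A *design* has finitely many nodes, each placed at a site, among them one terminal node at each $x^j$. Several nodes may share a site. It also has finitely many members. A member $\mu$ is a copy of an element, attached to one node at each of the two sites of that element, and it has a size $\rho_\mu\ge0$.

The volume of the design is $\sum\rho_\mu v_\mu$. Its stiffness matrix $K$ is defined by

$$u^TKu=\min_a\ \sum_\mu\rho_\mu k_\mu(\Delta_\mu a). \tag{1}$$

Here $a$ ranges over the nodal motions that equal $P_ju$ at the terminals, and $\Delta_\mu a$ is the difference between the motions of the ends of $\mu$.

Let $\mathcal K$ be the closure of the set of stiffness matrices of designs with volume at most 1. The design problem is

$$\min\ J(K)\qquad\text{s.t.}\quad K\in\mathcal K. \tag{2}$$

Scaling all sizes scales $K$ and the volume. Joining two designs at their terminals adds their matrices and their volumes. Hence $\mathcal K$ is convex and contains 0. The difficulty is to decide which matrices belong to it.

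### 2.1. Compliant mechanisms

Suppose that $n=2$, with an input port and an output port. The mutual energy is $\pm K_{12}/\det K$, and the compliance of the output with the input blocked is $1/K_{22}$. Thus the ratio maximized in [8, 13] becomes

$$\pm\frac{K_{12}K_{22}}{\det K}, \tag{3}$$

with the plus sign for an inverter. Springs at the ports, as in [15], replace $K$ by $K+K_0$, with $K_0$ positive definite. Both the output displacement and the ratio (3) are then Lipschitz functions on bounded sets of positive semidefinite matrices.

### 2.2. Planar frames

In the plane, we identify $a=(a_1,a_2,\omega)$ with the field $a(x)=(a_1-\omega x_2,\ a_2+\omega x_1)$. Consider an Euler–Bernoulli beam with unit Young's modulus, unit depth, width $w$, length $L$, midpoint $x_e$, unit tangent $\mathbf t$ and unit normal $\mathbf n$. It has $v_e=wL$ and

$$k_e(a)=\frac wL\left[(\mathbf t\cdot a(x_e))^2+\frac{w^2}{L^2}(\mathbf n\cdot a(x_e))^2+\frac{w^2}{12}\,\omega^2\right]. \tag{4}$$

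The size of a member is its depth.

Let $\Omega$ be a closed convex set with nonempty interior. The *full ground structure* of $\Omega$ has $X=\Omega$ and contains all beams (4) with $L>w$. As usual, members may cross without being joined. In this case, allowing nodes to share a site is no relaxation.

**Lemma 2.1.** *Let $X_1\subset X_2\subset\cdots$ be finite sets that contain the terminal sites and have a dense union in $\Omega$. For the full ground structure, $\mathcal K$ is unchanged if we admit only designs whose nodes are distinct points of some $X_k$, with at most one member between two nodes.*

*Proof.* Given a design, move its nonterminal nodes slightly, so that all nodes become distinct points of some $X_k$. The lengths remain greater than $w$. The forms (4) are positive definite and continuous in the end points, so all $k_\mu$ and $v_\mu$ change by factors arbitrarily close to 1. By (1), so does $u^TKu$, uniformly in $u$. Now merge parallel members and rescale the sizes to restore the volume. □

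## 3. A convex description of all designs

### 3.1. Description of the method

For an $n\times p$ matrix $U$, write $K[U]=\operatorname{tr}(U^TKU)$. We extend $k_e$ to $T^p$ by summing over the $p$ components. Given $U\in\mathbb R^{n\times p}$ and $V\in\mathbb R^{n\times q}$, define

$$H(U,V)=\sup_{K\in\mathcal K}\ \big(K[V]-K[U]\big).$$

This asks for a design that is stiff against the motions $V$ and flexible along the motions $U$. Every symmetric matrix can be written as $VV^T-UU^T$ with $p+q=n$, so $H$ is the support function of $\mathcal K$.

Let $\lambda\ge0$. A *certificate* for $(U,V,\lambda)$ is a family of maps $g_x:T^p\to T^q$, $x\in X$, such that $g_{x^j}(P_jU)=P_jV$ for every terminal and

$$k_e\big(g_x(a)-g_y(b)\big)\le k_e(a-b)+\lambda v_e \tag{5}$$

for every element $e$, with sites $x$ and $y$, and all $a,b\in T^p$.

These conditions are convex in $(g,\lambda)$. When $p=0$, a certificate is a family of virtual displacement fields with bounded energy per unit volume, as in Michell's criterion.

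**Lemma 3.1.** *If there is a certificate for $(U,V,\lambda)$, then $H(U,V)\le\lambda$.*

*Proof.* Take a design with volume at most 1. Let $a_i\in T^p$ collect the motions of node $i$ in minimizers of (1) for the columns of $U$. If node $i$ is at the site $x$, give it the new motions $g_x(a_i)$. These are admissible for the columns of $V$. Multiplying (5) by the sizes and adding, we get $K[V]\le K[U]+\lambda$. □

### 3.2. Every valid bound has a certificate

We now build designs whose nodes are labelled by their own motions. A *state* is a pair $(x,a)\in X\times T^p$, and the terminal states are $(x^j,P_jU)$. A *lifted member* is an element together with a state at each of its two sites. A *lifted structure* $\mathcal M$ is a finite connected graph of states and lifted members that contains all terminal states.

Choosing sizes $\rho$ turns $\mathcal M$ into a design, with matrix $K_\rho$. Let $\Delta_\mu a$ be the difference of the labels at the ends of $\mu$, and consider the problem

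$$\max\ \varphi(\rho)=K_\rho[V]-\sum_\mu\rho_\mu k_\mu(\Delta_\mu a)\qquad\text{s.t.}\quad\sum_\mu\rho_\mu v_\mu\le1,\quad\rho\ge0. \tag{6}$$

We denote its value by $\lambda_{\mathcal M}$.

**Lemma 3.2.** *The function $\varphi$ is concave and satisfies $\varphi(\rho)\le K_\rho[V]-K_\rho[U]$. In particular, $0\le\lambda_{\mathcal M}\le H(U,V)$. Moreover, there is a map $g$ on the states of $\mathcal M$, with the required terminal values, that satisfies (5) with $\lambda=\lambda_{\mathcal M}$ on every member of $\mathcal M$.*

*Proof.* The labels are admissible nodal motions for $U$, so the sum subtracted in (6) is at least $K_\rho[U]$. Also, $\varphi(0)=0$.

Let $g$ range over the maps from the states of $\mathcal M$ to $T^q$ that have the terminal values $P_jV$. By (1), $\varphi(\rho)=\min_g\mathcal L(\rho,g)$, where

$$\mathcal L(\rho,g)=\sum_\mu\rho_\mu\big[k_\mu(\Delta_\mu g)-k_\mu(\Delta_\mu a)\big].$$

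The function $\mathcal L$ is linear in $\rho$, so $\varphi$ is concave. It is convex and continuous in $g$, and $\rho$ ranges over a compact convex set. The minimax theorem [16] gives

$$\lambda_{\mathcal M}=\inf_g\max_\rho\mathcal L(\rho,g)=\inf_g\ \max\left\{0,\ \max_\mu\frac{k_\mu(\Delta_\mu g)-k_\mu(\Delta_\mu a)}{v_\mu}\right\}.$$

Since $\mathcal M$ is connected and the forms are positive definite, the last expression is coercive in $g$. Therefore, the infimum is attained. □

**Theorem 3.3.** *Suppose that H1 holds, and let $\lambda\ge0$. Then $H(U,V)\le\lambda$ if and only if there is a certificate for $(U,V,\lambda)$. Moreover, $H(U,V)=\sup_{\mathcal M}\lambda_{\mathcal M}$. A symmetric matrix $K$ belongs to $\mathcal K$ if and only if*

$$K[V]\le K[U]+\lambda$$

*for every triple $(U,V,\lambda)$, with $p+q=n$, that has a certificate.*

*Proof.* We show that a certificate exists whenever $\lambda\ge\sup_{\mathcal M}\lambda_{\mathcal M}$. The first two statements then follow from Lemmas 3.1 and 3.2. The third follows by separating a point from the closed convex set $\mathcal K$.

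By H1, each nonterminal state can be joined to a terminal state by a finite chain of lifted members. Fix one chain for each state. The inequalities (5) along this chain confine the value of $g$ at the state to a closed ball. For a terminal state, take the single point $P_jV$ instead.

By Tychonoff's theorem, the product of these sets is compact, and each instance of (5) defines a closed subset of it. Take finitely many instances. Their lifted members, together with the chains of the states involved, are contained in some lifted structure. Lemma 3.2 gives a common solution, whose values at the states involved lie in the prescribed sets. The closed subsets thus have the finite intersection property, and any point of their intersection is a certificate. □

## 4. Global optimization

In this section, $n$ is fixed, and $C$ denotes constants that depend only on $n$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|a\|_e^2=k_e(a)/v_e$.

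**Hypothesis H2.** There are $N<\infty$ elements, $|P_ju|\le|u|$ for all $j$ and $u$, and $\kappa^{-1}|a|\le\|a\|_e\le|a|$ for all $e$ and $a$.

Any finite ground structure satisfies H2 for some $\kappa\ge1$, after a change of units. Holding the nonterminal nodes still in (1), we see that $0\preceq K\preceq4I$ on $\mathcal K$.

### 4.1. Polynomially many motions are enough

There is no maximum principle for mechanisms, since internal levers can amplify the port motions. So we cannot simply restrict the labels to a bounded uniform grid. We use a grid that becomes coarser away from the origin, and we extend a certificate from this grid to the whole space. The smoothing step adapts an idea of Bourgain and Begun on almost extensions of Lipschitz maps [1].

**Lemma 4.1.** *Suppose that H1 and H2 hold. Let $p+q=n$, $|U|,|V|\le1$ and $\varepsilon\in(0,1)$. There is an explicit finite set $Z\subset T^p$ such that the structure $\mathcal M$ formed by all lifted members between states in $X\times Z$ satisfies*

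$$H(U,V)\le\lambda_{\mathcal M}+\varepsilon.$$

*The cardinality of $Z$ and $\max_{z\in Z}\log(1+|z|)$ are bounded by polynomials in $N$, $\kappa$ and $1/\varepsilon$.*

*Proof.* If $p=0$, take $Z=\{0\}$ and apply Lemmas 3.1 and 3.2. Otherwise, let $d=\dim T^p$. For $\eta\in(0,1)$, to be chosen later, put

$$B=6\kappa N,\qquad M=B/\eta^2,\qquad\delta=\eta/M,\qquad M_1=12Me^{1/\eta},\qquad s(a)=M+|a|.$$

For each $k=0,\dots,\lceil\log_2M_1\rceil$, take the points of norm at most $2^{k+1}$ in the cubic lattice of spacing $2^k\delta/\sqrt d$. Let $Z$ consist of all these points and the points $P_jU$. Apart from the latter, it has at most $C\delta^{-d}\log M_1$ elements. A measurable nearest point map $\pi:T^p\to Z$ satisfies

$$|\pi a-a|\le\delta(1+|a|)\qquad\text{for }|a|\le M_1. \tag{7}$$

Let $g$ be given by Lemma 3.2, with $\lambda=\lambda_{\mathcal M}\le4$.

*Step 1. Removing the dependence on the site.* Taking $a=b=z$ in (5), we get $|g_x(z)-g_y(z)|\le2\kappa$ for adjacent sites. Fix a terminal site $x^0$ and put $F(a)=g_{x^0}(\pi a)$. By H1,

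$$|g_x(\pi a)-F(a)|\le2\kappa N\qquad\text{for all }x. \tag{8}$$

We have $2+4\kappa N\le B=\eta^2M$ and $\delta\le\eta^2$. Hence (5), (7) and (8) give, for every element $e$ and $|a|,|b|\le M_1$,

$$\|F(a)-F(b)\|_e\le\|a-b\|_e+2\eta^2\big(s(a)+s(b)\big). \tag{9}$$

Taking $b=P_0U$, we also find that $|F(a)|\le C\kappa s(a)$.

*Step 2. Smoothing.* Let $F_t$ be the convolution of $F$ with a standard mollifier of radius $t$. Fix $a$ with $s(a)\le4Me^{1/\eta}$, and let $t=\eta s(a)$.

The ball of radius $2t$ about $a$ lies in the region where (9) holds, and the oscillation of $F$ on it is at most $C\kappa t$. Derivatives of the mollifier have zero integral. Thus $|\partial_tF_t(a)|\le C\kappa$, and $|D^2F_t|\le C\kappa/t$ within distance $t$ of $a$.

Let $|\xi|=1$ and $\tau=\sqrt\eta\,t$. Averaging (9), we obtain

$$\|F_t(a+\tau\xi)-F_t(a)\|_e\le\tau\|\xi\|_e+C\eta t.$$

By Taylor's formula,

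$$\|DF_t(a)\xi\|_e\le\|\xi\|_e+C\eta t/\tau+C\kappa\tau/t\le\|\xi\|_e+C\kappa\sqrt\eta.$$

Now define, on the whole of $T^p$,

$$G(a)=\zeta(a)F_{\eta s(a)}(a),\qquad\zeta(a)=\min\Big\{1,\ \Big(1-\eta\log\frac{s(a)}{4M}\Big)_+\Big\}.$$

The variable radius adds at most $C\kappa\eta$ to the derivative. So does the cutoff, since $|\nabla\zeta|\le\eta/s$ and $|F_{\eta s(a)}(a)|\le C\kappa s(a)$. Integrating along segments and using H2, we get

$$\|G(a)-G(b)\|_e\le(1+C\kappa^2\sqrt\eta)\,\|a-b\|_e\qquad\text{for all }a,b,e. \tag{10}$$

If $|a|\le2M$, then $\zeta(a)=1$, so (8) and the oscillation bound give

$$|g_x(\pi a)-G(a)|\le C\kappa\eta M. \tag{11}$$

*Step 3. Gluing.* Let $\chi(a)=\min\{1,(2-|a|/M)_+\}$, and define

$$\hat g_x(a)=\chi(a)g_x(\pi a)+(1-\chi(a))G(a).$$

This family has the terminal values $P_jV$. Let $e$ join $x$ and $y$. By symmetry, we may suppose that $\chi(a)\ge\chi(b)$. Then

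$$\begin{aligned}\hat g_x(a)-\hat g_y(b)={}&\chi(b)\big[g_x(\pi a)-g_y(\pi b)\big]+(1-\chi(b))\big[G(a)-G(b)\big]\\&+(\chi(a)-\chi(b))\big[g_x(\pi a)-G(a)\big].\end{aligned}$$

The first bracket matters only if $|a|,|b|<2M$. By (5) and (7), its norm $\|\cdot\|_e$ is then at most $(\|a-b\|_e^2+\lambda)^{1/2}+6\eta$. The second bracket is bounded by (10). The last term vanishes unless $|a|<2M$. Since $\chi$ has Lipschitz constant $1/M$, (11) bounds that term by $C\kappa^2\eta\|a-b\|_e$.

Finally, $6\eta\le6\sqrt\eta\,(\|a-b\|_e^2+\lambda+\eta)^{1/2}$. Therefore,

$$\|\hat g_x(a)-\hat g_y(b)\|_e\le(1+\theta)\big(\|a-b\|_e^2+\lambda+\eta\big)^{1/2},\qquad\theta=C\kappa^2\sqrt\eta.$$

So $\hat g/(1+\theta)$ is a certificate for $(U,V/(1+\theta),\lambda+\eta)$. Since $K[V]\le4$, Lemma 3.1 yields $H(U,V)\le\lambda+\eta+8\theta$. It remains to take $\eta=\varepsilon^2/(C\kappa^4)$ with $C$ large. □

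### 4.2. The algorithm finds a global solution within ε

**Algorithm 1.** *Global design of a compliant frame.*

1. For each $p+q=n$, choose an ε-net of the pairs $(U,V)$ with $|U|,|V|\le1$.
2. For each pair in the net, build the structure of Lemma 4.1 and solve (6) within ε. Let $K^{(i)}$ be the stiffness matrices of the resulting designs.
3. Form all sums $\sum\theta_iK^{(i)}$ with at most $n(n+1)/2+1$ terms, where the $\theta_i$ are nonnegative integer multiples of ε and $\sum\theta_i\le1$.
4. Choose the sum with the least value of $J$. Scale the corresponding designs by the $\theta_i$ and join them at the terminals.

**Theorem 4.2.** *Suppose that H1 and H2 hold, and that $J$ has Lipschitz constant $L_J$ in the spectral norm on $\{0\preceq K\preceq4I\}$. Then Algorithm 1 returns a design with volume at most 1 and*

$$J(K)\le\min_{\mathcal K}J+CL_J\,\varepsilon.$$

*For fixed $n$, the numbers of nodes, arithmetic operations and evaluations of $J$ are polynomial in $N$, $\kappa$ and $1/\varepsilon$.*

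*Proof.* By Lemmas 3.2 and 4.1, the design computed for a pair of the net attains $H$ at that pair within $2\varepsilon$. Changing $U$ and $V$ by at most ε changes $K[V]-K[U]$ by at most $16\varepsilon$. Hence

$$\max_i\big(K^{(i)}[V]-K^{(i)}[U]\big)\ge H(U,V)-34\varepsilon\qquad\text{whenever }|U|,|V|\le1.$$

The matrices $VV^T-UU^T$ cover the unit ball of the nuclear norm, which is dual to the spectral norm. By separation, every $K\in\mathcal K$ lies within $34\varepsilon$ of the convex hull of the $K^{(i)}$. Using Carathéodory's theorem and rounding the weights down, we find a sum in Step 3 within $C\varepsilon$ of $K$. This proves the error bound.

In the variables $\rho_\mu v_\mu$, problem (6) maximizes a concave function over a standard simplex of polynomial dimension $k$. Its values lie in an interval of length $W=4+4\max_Z|z|^2$. The ellipsoid method solves such a problem within ε in $O(k^2\log(2+kW/\varepsilon))$ steps, each using at most one value and one supergradient at an interior point [2, Chapter 5].

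Both are obtained by minimizing $\mathcal L(\rho,\cdot)$, which requires the solution of one linear system. By Lemma 4.1, $\log W$ is polynomial. The remaining steps involve $(C/\varepsilon)^C$ items. □

The algorithm also applies to the full ground structure of a unit square, if the minimum length is relaxed slightly. For beams longer than $w/2$, the number $\kappa$ and the Lipschitz constants of $k_e$ and $v_e$ with respect to the end points are polynomial in $1/w$. Rounding the nonterminal nodes to a polynomially fine grid therefore changes $K$ and the volume by factors $1+O(\varepsilon)$. Applied to all beams longer than $(1-\varepsilon)w$ between grid points and terminals, Algorithm 1 thus competes with every frame in the square.

## 5. Force inverter design

### 5.1. Frames in a strip

Consider the full ground structure of $\Omega=\mathbb R\times[-h,h]$, with no volume limit. There is at least one support, and there are $n$ ports that slide along the strip, so that $P_ju=(u_j,0,0)$. The terminals may be at any distinct points of $\Omega$.

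Let $\mathcal C$ be the closure of the set of all stiffness matrices, which is a convex cone. Put

$$r^2=\frac{w^2}{12},\qquad c^2=\frac{r^2}{r^2+h^2}.$$

We call a symmetric matrix $D$ a *spring matrix* if

$$D[u]=\sum_{0\le i<j\le n}d_{ij}(u_i-u_j)^2,\qquad d_{ij}\ge0,\quad u_0=0.$$

These are the responses of collinear springs, which can neither invert nor amplify a motion.

**Lemma 5.1.** *For each $K\in\mathcal C$, there is a spring matrix $D$ such that $c^2D\preceq K\preceq D$.*

*Proof.* Given a design, replace each member by a scalar spring of stiffness $\rho_\mu w/L_\mu$. Eliminating the nonterminal nodes one at a time, by the star–mesh transformation, we obtain a spring matrix $D$. Since $L>w$, we have $k_e(a_1,0,0)\le(w/L)a_1^2$. Hence $K\preceq D$.

Let $y$ be the height of the midpoint of a beam. Every motion satisfies

$$a_1=t_1\,\mathbf t\cdot a(x_e)+n_1\,\mathbf n\cdot a(x_e)+y\omega.$$

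By the Cauchy–Schwarz inequality and $n_1^2=t_2^2$,

$$\frac wL\,a_1^2\le\left[t_1^2+\frac{y^2+L^2t_2^2/12}{r^2}\right]k_e(a)\le c^{-2}k_e(a),$$

because $y^2+L^2t_2^2/12$ is the mean of $x_2^2$ along the beam. Using the values $a_1$ as displacements of the scalar network, we get $K\succeq c^2D$. This inequality bounds $D$, so the conclusion passes to the closure. □

To prove the converse, we show that certificates can yield no further restriction.

**Lemma 5.2.** *Suppose that $(U,V,0)$ has a certificate. Then there is a matrix $G\in\mathbb R^{q\times p}$ such that*

$$c^2D[V]+(1-c^2)D[V-\Xi G^T]\le c^2D[U]+(1-c^2)D[U-\Xi] \tag{12}$$

*for all spring matrices $D$ and all $\Xi\in\mathbb R^{n\times p}$.*

*Proof.* Since $\lambda=0$, taking $a=b$ in (5) shows that $g_x=g$ does not depend on $x$. Also $g(0)=0$, because there is a support.

Write $a=(a_1,a_2,\omega)$, with components in $\mathbb R^p$, and $g=(g_1,g_2,g_3)$, with components in $\mathbb R^q$. Horizontal beams of length $2w$ show that $g$ is nonexpansive for each of the forms

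$$|a_1-x_2\omega|^2+\tfrac14|a_2+x_1\omega|^2+r^2|\omega|^2,\qquad x\in\Omega. \tag{13}$$

Dividing by $x_1^2$ and letting $x_1\to\infty$, we see that $g_3(a)=G(\omega)$, where $G$ is nonexpansive and $G(0)=0$.

We claim that $G$ is linear. Fix $\omega,\xi\in\mathbb R^p$, and put $a^\pm=(0,0,\omega\pm\xi)$ and $a=(0,-\Lambda\xi,\omega)$. Apply (13) to the pair $a,a^-$ at $x=(\Lambda,0)$, and to the pair $a^+,a$ at $x=(-\Lambda,0)$. It follows that

$$g_2(a)-g_2(a^-)+\Lambda\big(G(\omega)-G(\omega-\xi)\big)$$

and

$$g_2(a^+)-g_2(a)-\Lambda\big(G(\omega+\xi)-G(\omega)\big)$$

stay bounded as $\Lambda\to\infty$. Adding them, we get $2G(\omega)=G(\omega-\xi)+G(\omega+\xi)$. As $G$ is continuous, it is linear.

Let $U_j$ and $V_j$ be the rows of $U$ and $V$, regarded as vectors, with $U_0=0$ and $V_0=0$. Fix $i$, $j$ and $\omega$, and let $a=\tfrac12(U_i+U_j,0,\omega)$. Compare $a$ with $(U_i,0,0)$ at $x=(0,-h)$, and with $(U_j,0,0)$ at $x=(0,h)$. Adding the two inequalities, and using $|\alpha|^2+|\beta|^2\ge\frac12|\alpha-\beta|^2$ to eliminate $g_1(a)$, we obtain

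$$|V_i-V_j-hG\omega|^2+r^2|G\omega|^2\le|U_i-U_j-h\omega|^2+r^2|\omega|^2.$$

With $\xi=(h^2+r^2)\omega/h$, we have the identity

$$|z-h\omega|^2+r^2|\omega|^2=c^2|z|^2+(1-c^2)|z-\xi|^2.$$

Apply it to both sides, choosing $\omega$ so that $\xi=\Xi_i-\Xi_j$, where $\Xi_0=0$. Multiplying by $d_{ij}$ and adding, we get (12). □

**Theorem 5.3.** *For the full ground structure of the strip, with sliding ports and no volume limit, a symmetric matrix $K$ belongs to $\mathcal C$ if and only if there is a spring matrix $D$ such that*

$$\frac{w^2}{w^2+12h^2}\,D\ \preceq\ K\ \preceq\ D.$$

*Proof.* Necessity is Lemma 5.1. For sufficiency, we may suppose that $D$ is positive definite, since we can add $\varepsilon I$ to $K$ and $D$, and $\mathcal C$ is closed. Then

$$K=c^2D+(1-c^2)D^{1/2}YD^{1/2},\qquad0\preceq Y\preceq I.$$

Such a matrix $Y$ is a convex combination of orthogonal projectors. As $\mathcal C$ is convex, we may suppose that $Y$ is a projector. With $E=D^{-1/2}\ker Y$, we then have

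$$K[u]=c^2D[u]+(1-c^2)\min_{z\in E}D[u-z].$$

If $K\notin\mathcal C$, separation gives $U$ and $V$ with $H(U,V)=0$ and $K[V]>K[U]$. By Theorem 3.3, the triple $(U,V,0)$ has a certificate.

In (12), choose the columns of $\Xi$ in $E$ so that the right side equals $K[U]$. The columns of $\Xi G^T$ also lie in $E$, so the left side is at least $K[V]$. This is a contradiction. □

For $n=2$, define the *coupling* $\gamma=K_{12}/\sqrt{K_{11}K_{22}}$. The mechanism is an inverter when $\gamma>0$. For the vectors $u^\pm=(K_{11}^{-1/2},\pm K_{22}^{-1/2})$, we have

$$\frac{K[u^-]}{K[u^+]}=\frac{1-\gamma}{1+\gamma}. \tag{14}$$

**Corollary 5.4.** *In the setting of Theorem 5.3, a symmetric $2\times2$ matrix with positive diagonal and $K_{12}\ge0$ belongs to $\mathcal C$ if and only if*

$$\gamma\le\frac{6h^2}{6h^2+w^2}.$$

*Proof.* The inequality says that $(1-\gamma)/(1+\gamma)\ge c^2$. It is necessary, because

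$$K[u^-]\ge c^2D[u^-]\ge c^2D[u^+]\ge c^2K[u^+].$$

For sufficiency, take $D=(1+\gamma)\operatorname{diag}(K_{11},K_{22})$. □

The ratio (3) equals $\gamma(1-\gamma^2)^{-1}\sqrt{K_{22}/K_{11}}$, so the corollary gives its maximum over $\mathcal C$ for prescribed $K_{11}$ and $K_{22}$.

It also gives the best mechanical efficiency, which is the work delivered at the output divided by the work supplied at the input. For the motion $(K_{11}^{-1/2},-sK_{22}^{-1/2})$, with $0<s<\gamma$, this quotient is $s(\gamma-s)/(1-\gamma s)$. Its maximum is $(1-\sqrt{1-\gamma^2})/(1+\sqrt{1-\gamma^2})$. Thus the supremum of the efficiency over all inverters in the strip is

$$\left(\frac{1-c}{1+c}\right)^2.$$

By Lemma 5.1, this is also an upper bound for every design domain contained in the strip.

### 5.2. Plane elastic bodies

We now show that the leading constant in Corollary 5.4 depends neither on beam theory nor on crossing members.

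Consider an isotropic sheet with unit Young's modulus and Poisson's ratio $\nu\in(-1,1)$. Its elasticity tensor $A$ satisfies $A^{-1}\sigma:\sigma=|\sigma|^2-2\nu\det\sigma$. Let $\mathcal S(w,R)$ be the class of bounded connected open sets $S\subset\{|x_2|<h\}$ with the following properties.

* The boundary is of class $C^2$, and its curvature is at most $1/R$ in absolute value.
* Each boundary point lies on the boundary of an open disc of diameter $w$ contained in $S$.
* There are finitely many terminal discs of radius $R$, and the concentric discs of radius $2R$ are disjoint and contained in $S$. Two terminal discs, the ports, are rigid and centered on the axis $x_2=0$. The others, of which there is at least one, are clamped.

The positions of the terminals are part of the design. Let $e(\mathbf u)$ be the symmetric gradient. We define $K[u]$ as the minimum of $\int_SAe(\mathbf u):e(\mathbf u)$ over the fields $\mathbf u\in H^1(S)^2$ that vanish on the clamped discs and are rigid on the ports, with horizontal displacements $u_1$ and $u_2$ at their centers.

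In the next two lemmas, $\delta>0$ is small and $\ell=\delta^4R$. Constants $C$ depend only on $h$, $R$ and $\nu$. Constants $C_\delta$ may also depend on $\delta$.

**Lemma 5.5.** *Each $S\in\mathcal S(w,R)$ is covered by finitely many bands*

$$Q=\{|s|<3\ell,\ y_-(s)<y<y_+(s)\}\subset S,$$

*each in its own positively oriented Cartesian coordinates, with the following properties.*

1. *Each point lies in at most $C$ bands. There is a smooth partition of unity $\theta_Q\ge0$ on $S$, with $|\nabla\theta_Q|\le C/\ell$ and $\theta_Q=0$ outside $Q\cap\{|s|\le\ell\}$.*
2. *We have $|y_\pm'|\le C\delta^2$, $|y_\pm''|\le C/R$ and $b=y_+-y_-\le7\ell$.*
3. *Either $Q$ is thick, meaning that $b\ge\delta\ell$, or it is thin, meaning that both graphs lie in $\partial S$ and $(1-C\delta)w\le b\le2\delta\ell$.*

*Proof.* The tangents at two boundary points within distance $20\ell$ make an angle $\alpha\le C\delta^2$. Otherwise, take arcs about these points whose length is a large fixed multiple of $\ell/\alpha$. They turn by less than $\alpha/10$, so they would cross.

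Take a smooth partition of unity $\theta_z$ of the plane, supported in the discs $B(z,\ell)$, where $z$ runs over a square lattice of spacing $\ell$. By the angle bound, there are coordinates centered at $z$ in which all boundary points in $B(z,10\ell)$ lie on disjoint graphs over $|s|\le10\ell$. These graphs satisfy the derivative bounds in item 2.

Given a point of $S\cap B(z,\ell)$, let $y_+$ be the first graph above it, provided that there is one with height at most $3\ell$ at $s=0$. Otherwise, put $y_+=2\ell$. Define $y_-$ symmetrically. The distinct bands obtained from one $z$ are disjoint and contained in $S$. Let $\theta_Q$ equal $\theta_z$ on $Q$ and zero elsewhere in $S$. Items 1 and 2 follow.

A band with an artificial side has $b\ge\ell/2$. So, if $b<\delta\ell$ somewhere, both sides lie in $\partial S$, and the slope bound gives $b\le2\delta\ell$ throughout. The interior tangent discs give $b\ge(1-C\delta)w$. □

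**Lemma 5.6.** *Fix $R$ and $\varepsilon>0$. For all sufficiently small $w$, every $S\in\mathcal S(w,R)$ and every $u\in\mathbb R^2$ satisfy*

$$K[\bar u]\le(1+\varepsilon)\frac{12h^2}{w^2}K[u],\qquad\bar u=(|u_1|,|u_2|).$$

*Proof.* Let $\mathbf u$ be the minimizer for $u$, and put

$$\psi_0=\mathbf u_1+\tfrac12x_2(\partial_1\mathbf u_2-\partial_2\mathbf u_1).$$

For a rigid motion $a$, this is the constant $a_1$ used in Lemma 5.1. In particular, $\psi_0$ equals $u_j$ on port $j$ and zero on the clamped discs. We replace $\psi_0$ by a function whose gradient can be estimated sharply.

*Step 1. One band.* Let $\beta(\tau)=3\tau^2-2\tau^3$ and $\tau=(y-y_-)/b$. Define $\Phi=x_2\beta(\tau)$ in $Q$, with $\Phi=0$ below $Q$ and $\Phi=x_2$ above it. This function has a Lipschitz gradient. Hence

$$\Sigma=\begin{pmatrix}\Phi_{yy}&-\Phi_{sy}\\-\Phi_{sy}&\Phi_{ss}\end{pmatrix}$$

is divergence free and has no traction on the two graphs. Let $\mathbf t$ be the unit vector along the $s$ axis, and set

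$$\psi_Q(s)=\int_{y_-}^{y_+}\Sigma\mathbf t\cdot\mathbf u\,dy,\qquad\text{so that}\qquad\psi_Q'(s)=\int_{y_-}^{y_+}\Sigma:e(\mathbf u)\,dy.$$

By Lemma 5.5,

$$\Sigma=b^{-2}\big(x_2\beta''(\tau)\,\mathbf t\otimes\mathbf t+O(\delta)\big).$$

Since $\int_0^1(\beta'')^2=12$, the Cauchy–Schwarz inequality gives

$$b\,|\psi_Q'|^2\le(1+C\delta)\frac{12h^2}{b^2}\int_{y_-}^{y_+}Ae(\mathbf u):e(\mathbf u)\,dy. \tag{15}$$

For a rigid field with rotation $\omega$ and components $(\mathbf u_s,\mathbf u_y)$, integration in $y$ gives

$$\psi_Q=\big[\Phi_y\mathbf u_s-\Phi_s\mathbf u_y+\omega\Phi\big]_{y_-}^{y_+}=\psi_0.$$

So $\psi_Q-\psi_0$ is unchanged when a rigid motion is subtracted from $\mathbf u$.

Cover $Q\cap\{|s|\le\ell\}$ by consecutive cells, each of length $b/7$, with $b$ evaluated at the left end of the cell. After scaling, these cells are uniformly Lipschitz. By Korn's inequality, we can subtract a rigid motion on each cell so that

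$$b^{-1}\|\mathbf u\|+\|\nabla\mathbf u\|\le C\|e(\mathbf u)\|$$

in $L^2$ of the cell. As $|\Sigma|\le C/b^2$, both $\psi_Q$ and $\psi_0$ then have norm at most $C\|e(\mathbf u)\|$ there. Summing over the cells,

$$\|\psi_Q-\psi_0\|_{L^2(Q\cap\{|s|\le\ell\})}\le C\|e(\mathbf u)\|_{L^2(Q)}. \tag{16}$$

*Step 2. Gluing.* Let $\psi=\sum\theta_Q\psi_Q$. Then

$$\nabla\psi=\sum\theta_Q\nabla\psi_Q+\sum(\psi_Q-\psi_0)\nabla\theta_Q,$$

and (16) gives $\|\psi-\psi_0\|_{L^2(S)}^2\le CK[u]$.

On each doubled terminal disc, Korn's inequality bounds the $L^2$ distance from $\psi_0$ to its terminal value by $C\|e(\mathbf u)\|$ on that disc. Using cutoffs on the doubled discs, interpolate between $\psi$ and the terminal values. This gives a function $\tilde\psi\in H^1(S)$ with the exact terminal values. By (16), and by (15) on the thick bands,

$$|\nabla\tilde\psi|\le\sum_{Q\text{ thin}}\theta_Q|\psi_Q'|+f,\qquad\|f\|_{L^2(S)}^2\le C_\delta K[u]. \tag{17}$$

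On a cross section of a band, $\theta_Q$ differs from its mean by at most $Cb/\ell$. Multiplying (15) by this mean, integrating and adding, we get

$$\sum_{Q\text{ thin}}\int\theta_Q|\psi_Q'|^2\le\Big(1+C\delta+\frac{Cw}{\ell}\Big)\frac{12h^2}{w^2}K[u]. \tag{18}$$

*Step 3. Poisson's ratio.* Let $\sigma$ be the equilibrium stress for $\bar u$. As in [6], we use the fact that $\det\sigma$ is a Jacobian.

A thin band meets no terminal, and its two sides are free of traction. The rows of $\sigma$ are therefore rotated gradients of functions $p_1$ and $p_2$ that vanish on the lower side and are constant on the upper side. Integrating by parts, and using Poincaré's inequality across the band, we find

$$\Big|\int_Q\theta_Q\det\sigma\Big|=\Big|\int_Qp_1\det(\nabla\theta_Q,\nabla p_2)\Big|\le C\delta\int_Q|\sigma|^2.$$

Consequently,

$$\sum_{Q\text{ thin}}\int\theta_Q|\sigma|^2\le(1+C\delta)\int_SA^{-1}\sigma:\sigma=(1+C\delta)K[\bar u]. \tag{19}$$

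*Step 4. Virtual work.* The field $(|\tilde\psi|,0)$ is admissible for $\bar u$, so $K[\bar u]\le\int_S|\sigma||\nabla\tilde\psi|$. From (17)–(19) and the Cauchy–Schwarz inequality,

$$K[\bar u]^{1/2}\le\left[\Big(1+C\delta+\frac{Cw}{\ell}\Big)\frac{\sqrt{12}\,h}{w}+C_\delta\right]K[u]^{1/2}.$$

Choosing first $\delta$ and then $w$ small, we obtain the result. □

**Lemma 5.7.** *Let $\varepsilon>0$ be small. For every sufficiently small $R$, and then every sufficiently small $w$, some body in $\mathcal S(w,R)$ satisfies*

$$\frac{1-\gamma}{1+\gamma}\le(1+O(\varepsilon))\frac{w^2}{12h^2},$$

*where the implied constant is absolute.*

*Proof.* Let $h'=(1-\varepsilon)h$ and $\Lambda=h'/\varepsilon$. Put the ports at $(-\Lambda,0)$ and $(\Lambda,0)$. We use three segments:

* $I_1$ has length $\varepsilon h$, midpoint $(-\Lambda,h')$ and direction $(1,-\varepsilon)$;
* $I_2$ has length $\varepsilon h$, midpoint $(\Lambda,h')$ and direction $(1,\varepsilon)$;
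* $I_3=\{0\}\times[-h/4,h/4]$.

The body consists of four disjoint blocks, joined by leaves along these segments. Two small clamped blocks sit at the outer ends of $I_1$ and $I_2$. A first lever contains port 1 and joins the inner end of $I_1$ to the lower end of $I_3$. A second lever contains port 2 and joins the inner end of $I_2$ to the upper end of $I_3$.

Along each segment, slightly prolonged, the leaf is $\{|y|<b(s)/2\}$. Here $b=w+b_0(s)$, where $b_0\ge0$ is smooth and vanishes exactly on the segment. No parts cross, and the boundary curves can be drawn smooth and depending smoothly on $w\ge0$. The body then belongs to $\mathcal S(w,R)$ for small $R$ and smaller $w$.

*The flexible motion.* Rotate the levers about the midpoints of $I_1$ and $I_2$ by $1/h'$ and $-1/h'$, respectively. The ports move by $(1,-1)$. Both levers have the vertical displacement $1/\varepsilon$ on the line $x_1=0$, so no segment is stretched.

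On the straight part of each leaf, use the field

$$\big(\alpha-y\zeta',\ \zeta+\tfrac\nu2y^2\chi\zeta''\big).$$

Here the constant $\alpha$ and the cubic $\zeta(s)$ match the rigid motions at the ends, and $\chi(s)$ is a cutoff that falls from 1 to 0 within distance $\sqrt w$ of the ends. The energy of this field is $(1+o(1))(w^3/12)\int(\zeta'')^2$.

The integral equals $1/(\varepsilon hh'^2)$ on $I_1$ and on $I_2$. On $I_3$ it is $O(h^{-3})$, because the relative motion of the levers is a rotation by $2/h'$ about $(0,h')$. Thus

$$K[(1,-1)]\le(1+O(\varepsilon))\frac{w^3}{6\varepsilon h^3}. \tag{20}$$

*The stiff load.* Apply the horizontal port forces $\mathbf f=(1,1)$. Both levers are in equilibrium with an axial force of magnitude $\varepsilon$ in $I_3$ and axial forces of magnitude $\sqrt{1+\varepsilon^2}$ in $I_1$ and $I_2$.

In a leaf with axial force $F$, take the Airy function $F(y+b/2)^2/(2b)$. Its stress has no traction on the sides, is uniaxial on the straight part, and is $O(|F|/b)$ elsewhere. By dominated convergence, its complementary energy is $(F^2|I_i|+o(1))/w$.

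In the blocks, the resulting loads can be equilibrated with energy bounded as $w\to0$, by Korn's inequality. Hence $\mathbf f^TK^{-1}\mathbf f\le(1+O(\varepsilon))\,2\varepsilon h/w$, and

$$K[(1,1)]\ge\frac4{\mathbf f^TK^{-1}\mathbf f}\ge(1-O(\varepsilon))\frac{2w}{\varepsilon h}. \tag{21}$$

For small $w$, (20) and (21) imply that $K_{12}>0$, so $\gamma\ge2K_{12}/(K_{11}+K_{22})$. Therefore $(1-\gamma)/(1+\gamma)\le K[(1,-1)]/K[(1,1)]$, and the result follows. □

**Theorem 5.8.** *Let $\gamma^*(w,R)$ be the supremum of the coupling over $\mathcal S(w,R)$, and let $\nu\in(-1,1)$. For every $R$ for which these classes are nonempty,*

$$\liminf_{w\to0}\frac{1-\gamma^*(w,R)}{w^2}\ge\frac1{6h^2}.$$

*Moreover,*

$$\lim_{R\to0}\ \limsup_{w\to0}\frac{1-\gamma^*(w,R)}{w^2}=\frac1{6h^2}.$$

*Proof.* With $t=(1-\gamma)/(1+\gamma)$, we have $1-\gamma=2t/(1+t)$. Lemma 5.6, applied to $u^-$ in (14), gives $t\ge(1-o(1))w^2/(12h^2)$, uniformly over the class. Lemma 5.7 gives the matching upper bound. □

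## 6. Conclusions and future work

We have shown that the trade-off between stiffness and flexibility in a frame becomes a convex problem once each joint is labelled by its motion as well as its position. This gives optimality certificates valid for all topologies, an approximation scheme with polynomial cost, and exact benchmark solutions.

The results have limits. They concern small displacements and ignore buckling. The degree of the polynomial in Theorem 4.2 is large, and we have not tested the algorithm numerically. The theorem does not solve the SIMP problem on a fixed mesh. For single-layer continua, we have treated only the inverter in a strip, and only asymptotically.

Since the violated inequalities (5) indicate which members should be added to (6), an adaptive implementation is a natural next step. It would also be useful to find exact certificates for the square inverter and gripper domains of [8], and to determine how much is lost in general when members are not allowed to cross.
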